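# Two Random Bits Suffice: The Price of Cost-Obliviousness in the Bin Packing Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Bin Packing Problem with Setups* (BPPS), each bin pays a setup weight and a setup cost for every class of items it contains. An algorithm is *cost-oblivious* if it never looks at the costs. We determine how much such an algorithm must lose, regardless of its running time. The best worst-case ratio is $2$ for deterministic algorithms and exactly $3/2$ for randomized ones. The upper bound comes from a structural theorem. Every instance has four packings that, on average, open at most $3/2$ times the minimum number of bins and activate each class at most $3/2$ times as often as that class alone requires. There are no additive terms. Thus two fair random bits attain the optimal ratio, and we show that one does not. Even if a packing may be chosen from a precomputed list after the costs are revealed, beating $3/2$ requires a list of exponential length. When every class fits in one bin, the four packings can be computed in polynomial time.

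## 1. Introduction

An instance of the BPPS has a bin capacity $d$ and a set $\mathcal I$ of $n$ items with positive integer weights $w_i$. The items are divided into $m$ nonempty classes $\mathcal I_c$, $c\in\mathcal C$, and class $c$ has an integer *setup weight* $s_c\ge0$. For $S\subseteq\mathcal I$, let $w(S)$ be its total item weight. Its *load* is
$$\ell(S):=w(S)+\sum_{c:\,S\cap\mathcal I_c\ne\emptyset}s_c .$$
The set $S$ is a *packing pattern* if $\ell(S)\le d$. Every single item is assumed to be a packing pattern. A feasible solution $\mathcal S$ is a partition of $\mathcal I$ into packing patterns, one per bin. Let $q_c(\mathcal S)$ be the number of its bins in which class $c$ is *active*, that is, has an item. Given an integer *bin cost* $r\ge1$ and integer *setup costs* $f_c\ge0$, the solution costs
$$r\,|\mathcal S|+\sum_{c\in\mathcal C}f_c\,q_c(\mathcal S).$$
We write $OPT$ for the minimum cost.

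The problem was introduced by Baldacci et al. (2025a). Baldacci et al. (2025b) gave a two-phase algorithm with worst-case ratio exactly $2$. They observed that all the algorithms they consider are *cost-oblivious*, meaning that the output does not depend on $r$ or on the $f_c$. They used this fact in a scaling argument about performance measures.

We treat cost-obliviousness as the object of study and ask: **how well can one pack without knowing the costs?** The question arises whenever a packing is fixed before prices are known, or must serve parties who value bins and setups differently. It differs from the question of polynomial-time approximability, because the obstacle is missing information and it remains when computation is free. To our knowledge it has not been considered before. Our answer is the following.

| Cost-oblivious algorithms | Best worst-case ratio |
|---|---|
| deterministic | $2$ |
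| one fair random bit | at least $19/12$ |
| two fair random bits | $3/2$ |
| arbitrary randomization | $3/2$ |

The upper bound $2$ is due to Baldacci et al. (2025b). The main work of this paper is the upper bound $3/2$. Its general form starts from optimal solutions of NP-hard subproblems, and we do not claim that it runs in polynomial time. We give a polynomial-time version for instances in which every class either fits in one bin or has no setup weight.

The closest earlier work is that of Twigg and Xavier (2015), which builds on a model of Chung et al. (2006). For zero setup weights, they compare the number of bins, and the number of bins spanned by each class, with their separate minima. They achieve the pairs of factors $(1.7,\,1+\varepsilon)$ and $(1+\varepsilon,\,O(1/\varepsilon))$ and give nearly matching lower bounds at these two extremes. Their packings are deterministic, and their guarantees allow an additive constant for every class. Such a constant hides the difference between activating a class once and twice, which is decisive here.

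The price of clustering (Epstein, 2021) concerns packings in which classes never share a bin. Our theorem is also in the spirit of the existence results for simultaneous approximation in scheduling (Stein and Wein, 1997). Lists that contain a good solution for every objective in a family are studied under the name *portfolios* (Gupta et al., 2025).

Section 2 reformulates cost-oblivious guarantees without reference to costs. Section 3 proves the lower bounds. Section 4 constructs the four packings and derives the consequences, and Section 5 lists open questions.

## 2. Performance measures for cost-oblivious algorithms

A randomized algorithm is *cost-oblivious* if the distribution of its output does not depend on the costs. Its *worst-case ratio* is the supremum, over all instances and all costs, of its expected cost divided by $OPT$. Running time is unrestricted unless stated otherwise.

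Let $B^\star$ be the minimum number of bins in a feasible solution. Let $I_c$ be the classical *Bin Packing Problem* (BPP) instance with items $\mathcal I_c$ and capacity $d-s_c$, and let $\beta_c$ be its optimal value. A class is *small* if $\beta_c=1$ and *large* otherwise. A random solution $\mathcal S$ has *stretch* $(\alpha,\gamma)$ if
$$\mathbb E\,|\mathcal S|\le\alpha B^\star\qquad\text{and}\qquad \mathbb E\,q_c(\mathcal S)\le\gamma\beta_c\quad\text{for all }c\in\mathcal C .$$

**Lemma 2.1.** *A random solution has expected cost at most $\rho\,OPT$ for all costs if and only if it has stretch $(\rho,\rho)$.*

*Proof.* Sufficiency follows from $OPT\ge rB^\star+\sum_cf_c\beta_c$. For necessity, take $r=1$. Zero setup costs give $\mathbb E|\mathcal S|\le\rho B^\star$. Next let $f_c=\lambda$ and let the other setup costs be zero. Packing every class separately and optimally shows that $OPT\le n+\lambda\beta_c$. Hence $\lambda\,\mathbb E q_c(\mathcal S)\le\rho(n+\lambda\beta_c)$, and we let $\lambda\to\infty$. ∎

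We use one earlier result on the BPPS. The two-phase algorithm $\mathrm{TP}_{\mathcal A}$ packs each $I_c$ with a BPP algorithm $\mathcal A$ and then merges patterns for as long as possible.

**Theorem 2.2** (Baldacci et al., 2025b). *If $\mathcal A$ is exact, then $\mathrm{TP}_{\mathcal A}$ is cost-oblivious, costs at most $2\,OPT$, and activates each class $c$ exactly $\beta_c$ times. In particular, it has stretch $(2,1)$.*

## 3. Lower bounds for cost-oblivious algorithms

All instances in this section have zero setup weights and only small classes. Each needs at least $k$ bins, with $k\to\infty$, so the bounds also hold asymptotically. The idea of filling the gaps beside large single items with finely divisible classes appears in Theorem 1 of Twigg and Xavier (2015).

For $k\ge3$, let $J_k$ have capacity $2k$ and two kinds of classes:

- $k$ classes, each consisting of one item of weight $k+1$;
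- $k-2$ *soft* classes, each consisting of $k+1$ items of weight $1$.

Since $(k-2)(k+1)\le k(k-1)$, the soft items fit beside the large ones, and $B^\star=k$. Call a class *split* if it is active in more than one bin. No two unsplit classes share a bin. Therefore every solution satisfies
$$|\mathcal S|\ \ge\ 2k-2-\#\{\text{split classes}\}\ \ge\ 2k-2-\sum_{c\text{ soft}}\bigl(q_c(\mathcal S)-1\bigr).\tag{1}$$

**Proposition 3.1.** *Every deterministic cost-oblivious algorithm has worst-case ratio at least $2$. If stretch $(\alpha,\gamma)$ is achievable on all instances, then $\alpha+\gamma\ge3$. Hence every randomized cost-oblivious algorithm has worst-case ratio at least $3/2$.*

*Proof.* A fixed solution to $J_k$ either has $q_c\ge2=2\beta_c$ for some class, or uses at least $2k-2$ bins. Lemma 2.1 gives the first claim. Taking expectations in (1) gives $\alpha k\ge2k-2-(\gamma-1)(k-2)$, and the second claim follows as $k\to\infty$. The third follows from Lemma 2.1. ∎

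The bound $3/2$ persists even if one may prepare many solutions and pick the best after seeing the costs.

**Proposition 3.2.** *For every $\rho<3/2$, a list of solutions to $J_k$ that contains, for all costs, one of cost at most $\rho\,OPT$ has length $2^{\Omega(m)}$, where $m=2k-2$.*

*Proof.* Fix $\varepsilon>0$ with $(3-\varepsilon)/(2+\varepsilon)>\rho$, and consider a list of fewer than $e^{2\varepsilon^3k}$ solutions. Draw $t=\lceil\varepsilon k\rceil$ soft classes independently and uniformly. Set $r=t$, and let $f_c$ be $k$ times the number of draws of class $c$. Giving each drawn class its own bin shows that $OPT\le t(k+t)+kt$.

Suppose a solution splits a fraction $\varphi$ of the soft classes and a fraction $\varphi'$ of the draws. By Hoeffding's (1963) inequality, $\Pr[\varphi'<\varphi-\varepsilon]\le e^{-2\varepsilon^2t}$. So for some outcome of the draws, $\varphi'\ge\varphi-\varepsilon$ holds for every solution in the list. By (1), each of them then costs at least
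$$t(2k-2-\varphi k)+kt(1+\varphi')\ \ge\ t\bigl((3-\varepsilon)k-2\bigr).$$
This exceeds $\rho\,OPT$ when $k$ is large. ∎

The next family shows that some classes must occasionally be cut into three parts.

**Proposition 3.3.**

*(i) A cost-oblivious algorithm that uses one fair random bit has worst-case ratio at least $19/12$.*

*(ii) If $1\le\gamma\le2$ and stretch $(\alpha,\gamma)$ is achievable on all instances, then $\alpha\ge\frac52-\frac23\gamma$.*

*Proof.* Let $k$ be a multiple of $6$ and let $d=4k$. Take $k$ classes with one item of weight $2k+1$, then $k/3$ *triple* classes with three items of weight $k+1$, and finally $k/2-2$ soft classes with $2k+1$ unit items.

Put one item of weight $2k+1$ and one of weight $k+1$ in each of $k$ bins. The remaining space $k(k-2)$ holds all unit items, so $B^\star=k$. A triple class that is active in at most two bins fills more than half of one of them. Hence
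$$|\mathcal S|\ge k+\#\{c\text{ triple}:q_c\le2\}+\#\{c\text{ soft}:q_c=1\}.$$

(i) If the ratio is below $2$, Lemma 2.1 shows that each class has at most three activations in the two outputs together. So each triple class has $q_c\le2$ in both outputs, and each soft class has $q_c=1$ in at least one. The expected number of bins is at least $k+\frac k3+\frac12(\frac k2-2)=\frac{19}{12}k-1$.

(ii) We have $\Pr[q_c\le2]\ge(3-\gamma)/2$ and $\Pr[q_c=1]\ge2-\gamma$. Letting $k\to\infty$ gives $\alpha\ge1+\frac{3-\gamma}6+\frac{2-\gamma}2$. ∎

## 4. Four solutions via layouts and compression

In this section we scale all weights so that $d=1$. The load $\ell$ is monotone and subadditive, and $\ell(\emptyset)=0$.

We arrange packing patterns at $B^\star$ *stations*, with one or two patterns per station. A station with two patterns normally takes two bins. It can be *compressed* into one bin by shedding at most two parts, which must then be placed elsewhere. We spread the compressions over four solutions so that, on average, at most $\frac32B^\star$ bins are used and each pattern is cut into at most $\frac32$ parts.

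### 4.1. Blocks and layouts

A *block* is a nonempty packing pattern $P$ together with a partition into *atoms*, a positive *mass* $\mu$ for each atom, and an *overhead* $\sigma\ge0$, such that
$$\ell(U)\le\sigma+\mu(U)\qquad\text{for every union }U\text{ of atoms of }P.$$
Blocks will only be cut along atoms. The *nominal weight* of $P$ is $V(P):=\mu(P)+2\sigma$.

An atom $K$ with $\mu(K)>\mu(P)/2$, if there is one, is the *core* of $P$. It satisfies
$$\ell(P\setminus K)\le V(P)/2,\qquad \ell(K)+\ell(P\setminus K)\le V(P).\tag{2}$$
A core is *heavy* if its load exceeds $1/3$. A block is *tiny* if its load is at most $1/3$.

If the union of two disjoint blocks is a packing pattern, we may *merge* them by keeping all atoms and adding the overheads. Nominal weights then add. The core of the merged block, if it has one, is the core of one of the two original blocks.

Now let blocks carry weights $v(P)\ge\ell(P)$. A *reduction* of an ordered pair $(P,P')$ consists of a partition $P'=K'\cup R'$ and a set $X$, all unions of atoms and possibly empty, such that:

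- $X\subseteq P$ or $X=K'$;
- $\ell(K')+\ell(R')\le v(P')$;
- $(P\cup K')\setminus X$ is a packing pattern.

Its *size* is $\max\{\ell(R'),\ell(X)\}$.

**Definition 4.1.** A *layout of size $B$* is a partition of $\mathcal I$ into blocks, with weights $v(P)\ge\ell(P)$, and an assignment of some non-tiny blocks to $B$ stations, such that:

- **(L1)** $\sum_Pv(P)\le B$.
- **(L2)** $\ell(P)+\ell(P')>1$ for any two non-tiny blocks.
- **(L3)** Every non-tiny block without a station has $v=V$ and has no heavy core.
- **(L4)** Every station holds at most two blocks. If it holds two, they admit, in some order $(P,P')$, a reduction of size at most $\frac12\max\{v(P),v(P')\}$.

Suppose $P$ and $P'$ have $v=V$ and have cores $K,K'$ whose union is a packing pattern. By (2), taking $R'=P'\setminus K'$ and $X=P\setminus K$ gives a reduction as in (L4). We call it the *standard reduction*.

**Lemma 4.2.** *Suppose that $\mathcal I$ is partitioned into initial blocks, and that their heavy cores are distributed among $B$ stations so that the loads at each station sum to at most $1$. One can merge blocks in polynomial time so that (L2)–(L4) hold when $v=V$ and each block with a heavy core is assigned to the station of its core. At most one initial block of load greater than $1/2$ takes part in a merge.*

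*Proof.* While two blocks have loads in $(1/3,1/2]$, merge them. If one such block $E$ remains and some other non-tiny block $P$ has $\ell(E)+\ell(P)\le1$, merge these two. This gives (L2).

Every heavy core of a resulting block is a heavy core of an initial block, so it has a station. Condition (L3) is immediate. A station has at most two heavy cores, and the standard reduction gives (L4). ∎

The next lemma combines a solution with the fewest bins with optimal packings of the individual classes.

**Lemma 4.3.** *Every instance has a layout of size $B^\star$ whose blocks are obtained by merging single-class initial blocks. For every class $c$, the numbers $x_c$ of its initial blocks with one atom and $y_c$ of those with several atoms satisfy*
$$2x_c+3y_c\le3\beta_c.\tag{3}$$

*Proof.* Fix a solution $\mathcal R$ with $B^\star$ bins. A *piece* is a nonempty intersection of a class with a bin of $\mathcal R$. The loads of all pieces sum to at most $B^\star$.

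A piece $Q$ of class $c$ is *wide* if $w(Q)>(1-s_c)/2$. A wide piece has load greater than $1/2$, so each bin of $\mathcal R$ contains at most one.

*Initial blocks.* Consider a class $c$ with $q$ pieces, $k$ of them wide. Group the other pieces into as many pairs as possible, say $p$. The number of unpaired pieces is $k':=q-2p\le k+1$.

*Case 1: $2k'+3p\le3\beta_c$.* Make each pair and each unpaired piece a block. The atoms are the pieces, masses equal loads, and $\sigma=0$. Then (3) holds, and the nominal weights sum to the total load of the pieces of $c$.

*Case 2: $2k'+3p>3\beta_c$.* Among the optimal packings of $I_c$, choose one with the fewest nonempty intersections between its patterns and the pieces. Make each pattern a block. The atoms are these intersections, masses equal item weights, and $\sigma=s_c$. There are $\beta_c$ blocks, so (3) holds. Their nominal weights sum to the total load of the pieces of $c$ plus $t_cs_c$, where $t_c:=2\beta_c-q$. From $3\beta_c\le2k'+3p-1$ we get
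$$t_c\le(k'-2)/3.\tag{4}$$

In both cases, the cores of distinct blocks lie in distinct pieces. This is clear in Case 1. In Case 2, suppose that the cores $K,K'$ of $P,P'$ lie in one piece. Replace $P,P'$ by $K\cup K'$ and $(P\setminus K)\cup(P'\setminus K')$. The first set lies in a piece, and the second has item weight less than $1-s_c$, so both are patterns. The number of intersections decreases, which is a contradiction.

Take the bins of $\mathcal R$ as stations, place each heavy core at the bin containing it, and apply Lemma 4.2. Then (L2)–(L4) hold.

To obtain (L1), it suffices to *discount* $t_c$ blocks of every Case 2 class with $t_c\ge1$. Discounting a block $P$ of class $c$ means lowering its weight from $V(P)=w(P)+2s_c$ to $\ell(P)=w(P)+s_c$. We must preserve (L3) and (L4) while doing so.

*Discounts.* Fix such a class and write $t=t_c$ and $s=s_c$. Call one of its initial blocks *intact* if it has load greater than $1/2$ and was not merged. By optimality, at most one block of the class has load at most $1/2$. So at most two are not intact.

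By (4), $k\ge3t+1$. Also $2\beta_c=q+t\ge k'+t\ge4t+2$, so $\beta_c\ge t+2$. Hence there are at least $t$ intact blocks. Moreover, at least $3t-1\ge2t$ wide pieces of $c$ contain no core of a non-intact block. Choose $t$ disjoint pairs of such pieces.

The station of a chosen piece $Q$ holds at most one block whose core lies in $Q$. This block is intact, and we call it the *resident*. The other pieces of that bin have total load below $1/2$. So the station holds at most one other block, the *guest*, whose core has load below $1/2$. Each chosen pair of pieces yields one discount, as follows.

(a) Suppose one of the two stations has a resident $P$ whose core $K$ satisfies $w(K)>(1-s)/2$. Discount $P$. If there is a guest $P'$, with core $K'$, then $\ell(K')\le1-\ell(K)$, and so
$$\ell(P\setminus K)+\ell(K')\le\bigl(\ell(P)-w(K)\bigr)+\bigl(1-s-w(K)\bigr)<\ell(P).$$
Let $X$ be whichever of $P\setminus K$ and $K'$ has the smaller load, and let $R'=P'\setminus K'$. Then $(P\cup K')\setminus X$ is $K\cup K'$ or $P$, and $\ell(X)<v(P)/2$. Thus (L4) holds.

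(b) Otherwise, move the guests to the first station and the residents to the second. If there are two guests, the standard reduction applies to them. The second station is treated according to its number of residents.

- If there are two residents, their cores have item weight at most $(1-s)/2$ each, so their union is a pattern. Name the residents so that $w(P\setminus K)\le w(P'\setminus K')$, and discount $P$. Take $X=P\setminus K$ and $R'=P'\setminus K'$. Then $\ell(X)\le\ell(R')\le v(P')/2$, so (L4) holds.
- If there is one resident, discount it.
- If there is none, reserve the empty station for class $c$.

Different pairs, also of different classes, involve different stations. Only residents have been discounted so far, and no guest is a resident.

After all classes have been processed, move to each reserved station a not yet discounted intact block of its class, and discount it. There are enough such blocks. Removing a block from a station cannot violate (L4). Every discounted block has a station, so (L3) still holds. ∎

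### 4.2. From a layout to four solutions

Fix a layout of size $B$, and let $N$ be its number of non-tiny blocks.

If $N\le3B/2$, start each of the four solutions with $\lfloor3B/2\rfloor$ bins and put each non-tiny block in a bin of its own. Call all these bins *plain*, including the empty ones, and go to Phase 4.

Otherwise, (L1) and (L2) give $N/2<B$. Hence $3B/2<N\le2B-1$, and $B\ge3$.

**Phase 1: forming couples.** Add the unassigned non-tiny blocks to stations that hold fewer than two blocks. Then, while some station is empty, move to it a block from a station that holds two. This leaves $n_1$ stations with a single block and $n_2$ stations with a *couple*, where $n_1+n_2=B$ and $n_1+2n_2=N$.

The *excess* of a couple $\{P,P'\}$ is $e:=v(P)+v(P')-1$. It is positive by (L2). A *compression* of the couple keeps some of its items in one bin and *sheds* the rest in at most two parts. Each shed part is given a *size* that is at least its load. Empty parts are ignored.

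A couple is of *type I* if it has a reduction of size at most
$$\max\{1/3,\ e,\ v(P)/2,\ v(P')/2\}.\tag{5}$$
Fix such a reduction, taking $X=\emptyset$ if $P\cup K'$ is a pattern. The compression keeps $(P\cup K')\setminus X$ and sheds $R'$ and $X$, with sizes equal to their loads.

Couples that were already in the layout are of type I. Every other couple contains a block $P'$ as in (L3). If $P'$ has a core $K'$, then $X=K'$ shows that the couple is of type I.

Suppose instead that $P'$ has no core. Order its atoms arbitrarily. Take the longest prefix of mass at most $\mu(P')/2$, then the next atom, then the rest. Each of these three sets has mass at most $\mu(P')/2$. Call them $A_1,A_2,A_3$ in order of non-increasing mass, and put
$$b:=\sigma+\mu(A_1),\qquad a:=\sigma+\mu(A_2\cup A_3),\qquad g:=1-\ell(P),$$
where $\sigma$ is the overhead of $P'$. Then $a+b=v(P')$, $b\le a\le2b$, and $e\ge a+b-g$. Let $K'=A_2\cup A_3$ and $R'=A_1$. There are three cases.

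- If $a\le g$, then $X=\emptyset$ shows that the couple is of type I.
- If $b>g$, then $a<e$, and $X=K'$ shows that the couple is of type I.
- If $b\le g<a$, we declare the couple to be of *type II*. It has two compressions, both keeping $P\cup A_1$. The first sheds $A_2$ and $A_3$, each with size $b$. The second sheds $A_2\cup A_3$, with size $a$.

For a couple of type II,
$$e>b\ge a/2.\tag{6}$$

All compressions have the following property.

> **(C)** If two parts are shed, then $e$ exceeds the size of one of them.

For type II this follows from (6). For type I, $X\ne\emptyset$ implies $\ell(P)+\ell(K')>1$, so $e\ge\ell(P)+\ell(K')+\ell(R')-1>\ell(R')$.

**Phase 2: selecting compressions.** Give each couple two *tokens*, each with a *threshold*. For type I, both thresholds equal the largest size in its compression, or $0$ if nothing is shed. For type II, they are $b$ and $a$, in this order.

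Sort all tokens by threshold, then by couple, then by order within the couple. Select the first
$$Z:=4N-6B=2n_2-2n_1$$
tokens. Note that $Z\ge2$ and that exactly $2n_1$ tokens are not selected.

Let $\kappa\in\{0,1,2\}$ be the number of selected tokens of a couple. The couple is *active* if $\kappa\ge1$. It will be compressed in $\kappa$ of the four solutions, and a type II couple uses its $\kappa$-th compression. The largest size that it sheds is therefore the threshold of its last selected token. At most one type I couple has $\kappa=1$. We call it *exceptional*; it owns the last selected token.

List the active couples by non-increasing largest size, with the exceptional one first. Deal out the indices $1,2,3,4,1,2,\dots$ along the list, giving $\kappa$ consecutive indices to each couple. Neighbours in the list receive disjoint sets of indices.

In solution $j$, compress the couples that received index $j$. Put every other non-tiny block in a bin of its own, which we call *plain*.

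The four solutions have $4N-Z=6B$ bins in total. Each contains at most $\lceil Z/4\rceil=N-\lfloor3B/2\rfloor$ compressions. So each has at least $\lfloor3B/2\rfloor$ bins, of which at least $2\lfloor3B/2\rfloor-N\ge B\ge3$ are plain.

The *level* of a plain bin is the load of its block plus the sizes of the parts added to it. A part *fits* if the level stays at most $1$. By subadditivity, the bin then remains a packing pattern.

**Phase 3: placing heavy parts.** In each solution, take the shed parts of size greater than $1/3$, called *heavy*, in order of non-increasing size. Put each in a plain bin in which it fits and which has not yet received a part.

**Phase 4: placing light parts.** In each solution, put each remaining shed part, and each tiny block with size equal to its load, in any plain bin in which it fits.

**Lemma 4.4.** *Phase 3 places every heavy part.*

*Proof.* Suppose that in solution $j$ a part of size $x>1/3$ cannot be placed. Every unselected token then has threshold at least $x$.

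By (L2), at most one non-tiny block has load at most $1/2$. If it exists, call it $E$ and put $\delta:=\frac12-\ell(E)<\frac16$. Otherwise put $\delta:=0$. Every other non-tiny block has load greater than $\frac12+\delta$.

For this proof only, raise $v(E)$ to $1/2$ if it is smaller. All non-tiny blocks now have weight at least $1/2$, and their total weight is at most $B+\delta$. The bounds (5), (6) and (C) remain valid.

Define the *balance* of a station by
$$\Delta:=v(P)-1+x\ \text{ for a single block }P,\qquad \Delta:=e-(2-\kappa)\frac x2\ \text{ for a couple}.$$
There are $n_1$ single blocks and $2n_1$ unselected tokens, so the terms in $x$ cancel in the sum. Hence
$$\sum\Delta\le\delta.\tag{7}$$
We will contradict (7).

Call a block *open* if it occupies a plain bin of solution $j$ and has load at most $1-x$. Let $h$ be the number of open blocks. Each has already received a part of size at least $x$. So solution $j$ sheds at least $h+1$ parts of size at least $x$.

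We use the following consequence of (5). If a type I couple has threshold at least $x$, then either $e\ge x$ or one of its blocks has weight at least $2x$. In the latter case, denoting the other block by $P$,
$$e\ge2x-1+v(P)\ge2x-\tfrac12\ge\tfrac x2.\tag{8}$$

*Stations without an active couple.* An inactive type II couple has $e>b\ge x$, so $\Delta>0$. An inactive type I couple has $\Delta\ge0$ or, by (8), $\Delta\ge v(P)-1+x$ for one of its blocks $P$. The last expression is also the balance of a single block $P$.

Thus every negative balance among these stations can be charged to an open block $P$ of the same station. The charge is at most $\frac12-x$, and at most $\frac12-\delta-x$ if $P\ne E$.

*Active couples.* Call an active couple *marked* if its compression sheds a part of size at least $x$. The exceptional couple, if it exists, is marked. Call it *weak* if it sheds only one such part. Call all marked couples that are not weak *strong*. Put $\eta:=(3x-1)/2>0$.

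- An unmarked active couple has $\Delta>0$. This is clear if $\kappa=2$. If $\kappa=1$, it is of type II with $a\ge x$, and (6) applies.
- A strong couple has $\Delta\ge x/2$. For type I with $\kappa=2$, use (8) or $e\ge x$. For type II with $\kappa=2$, we have $e>a/2\ge x/2$. For type II with $\kappa=1$, we have $e>b\ge x$. For the exceptional couple, $e>x$ by (C).
- A weak couple has $e\ge\min\{x,2x-\frac12\}$, so $\Delta\ge\min\{x/2,\eta\}$.

Let $\pi_0$ be the couple whose part could not be placed. It is marked. If $x>1/2$, then no balance is negative and $\Delta(\pi_0)\ge x/2>\delta$, contradicting (7). So $x\le1/2$, and $\eta=\frac x2-(\frac12-x)\le\frac x2$.

*Counting parts.* Let $T$ be the number of strong couples. The marked couples form an initial segment of the list, which starts with the weak couple if there is one. Neighbours in the list are never compressed in the same solution.

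If solution $j$ compresses no weak couple, it sheds at most $2\lceil T/2\rceil$ parts of size at least $x$. Otherwise it sheds at most $1+2\lfloor T/2\rfloor$ such parts. In both cases $h\le T$. Therefore
$$\sum\Delta\ \ge\ T\,\frac x2-h\Bigl(\frac12-x\Bigr)+\eta\cdot\mathbf 1[\text{a weak couple exists}]\ \ge\ \eta.\tag{9}$$

By (7), $\delta>0$, so $E$ exists. If $h<T$, then (9) gives $\sum\Delta\ge x/2>\delta$. If some block other than $E$ is open, its charge is smaller by $\delta$, and (9) improves to $\sum\Delta\ge\eta+\delta$. Both contradict (7). So $T=h\le1$, and only $E$ can be open.

*The two remaining cases.*

- If $T=h=0$, then $\pi_0$ is weak. Since $\ell(E)\le1-x$ and $E$ is not open, $E$ belongs to a couple compressed in solution $j$.
- If $T=h=1$, then $\pi_0$ is the strong couple, and it sheds two parts of size at least $x$. Here $E$ does not belong to an active couple, since otherwise no balance is negative and $\sum\Delta\ge x/2>\delta$.

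In both cases, $\Delta(\pi_0)$ and the negative balances add up to at least $\eta$.

Suppose $\pi_0$ is the only active couple. Since $Z\ge2$, it has $\kappa=2$, so we are in the second case. By (C), $\Delta(\pi_0)=e>x$. Hence $\sum\Delta>2x-\frac12>\frac16>\delta$.

Otherwise $\pi_0$ has a neighbour $\pi$ in the list. This couple is active and is not compressed in solution $j$, so in neither case does it contain $E$. Its two blocks are not open, so each has load greater than both $1-x$ and $\frac12+\delta$. Thus its excess is greater than $\frac12+\delta-x$, and
$$\Delta(\pi)>\tfrac12+\delta-\tfrac32x=\delta-\eta.$$
Again $\sum\Delta>\delta$, contradicting (7). ∎

The next proof adapts the volume argument for items of size at most $1/3$ that is used in the classical analysis of First Fit Decreasing (see Simchi-Levi, 1994).

**Lemma 4.5.** *Phase 4 places every remaining part.*

*Proof.* Fix one solution, and let $M\ge(3B-1)/2$ be its number of bins. Assign the following *volumes*:

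- $2/3$ to each compressed bin;
- $\min\{\text{size},1/3\}$ to each shed part;
- its load to each tiny block and to each block in a plain bin.

A compressed couple has weight $1+e$. By (C), this covers the volumes of its bin and of its shed parts. So the total volume is at most $B$, by (L1).

Suppose a part of size $y\le1/3$ fits nowhere. Then every plain bin has level greater than $1-y\ge2/3$. A plain bin without a heavy part has volume equal to its level. A plain bin with a heavy part has volume greater than $2/3$, and greater than $5/6$ unless its block has load at most $1/2$. At most one non-tiny block has such a load.

If some plain bin has no heavy part, then this bin and the unplaced part have total volume greater than $1$. Otherwise we are in the case $N>3B/2$. There are then at least three plain bins, and two of them have volume greater than $5/6$. In either case, the total volume exceeds $\frac23M+\frac13\ge B$, a contradiction. ∎

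A type I compression, or a second type II compression, cuts each block into at most two parts and is used at most twice. A first type II compression cuts a block into at most three parts and is used once. We have proved the following.

**Proposition 4.6.** *From a layout of size $B$, one can compute in polynomial time four feasible solutions with at most $6B$ bins in total. No atom is ever cut. Summed over the four solutions, each block meets at most six bins.*

### 4.3. The optimal ratio

**Theorem 4.7.** *Every BPPS instance has four feasible solutions $\mathcal S^1,\dots,\mathcal S^4$, independent of the costs, such that*
$$\frac14\sum_{j=1}^4|\mathcal S^j|\le\frac32B^\star\qquad\text{and}\qquad\frac14\sum_{j=1}^4q_c(\mathcal S^j)\le\frac32\beta_c\quad\text{for all }c\in\mathcal C.$$

*Proof.* Apply Proposition 4.6 to the layout of Lemma 4.3. Neither construction uses the costs. Over the four solutions, an initial block with one atom meets four bins, and any other initial block meets at most six. By (3), $\sum_jq_c(\mathcal S^j)\le4x_c+6y_c\le6\beta_c$. ∎

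**Corollary 4.8.** *The best worst-case ratio of a cost-oblivious algorithm is $2$ without randomization and $3/2$ with randomization. Two fair random bits are necessary and sufficient to attain $3/2$.*

*Proof.* Choose one of the four solutions uniformly and apply Lemma 2.1. The other claims follow from Theorem 2.2 and Propositions 3.1 and 3.3(i). ∎

In particular, a list of four solutions always contains one of cost at most $\frac32OPT$. By Proposition 3.2, lists of subexponential length cannot guarantee a smaller ratio.

We can also say exactly when the bound $\alpha+\gamma\ge3$ is attained.

**Corollary 4.9.** *Stretch $(3-\gamma,\gamma)$ is achievable on all instances if and only if $1\le\gamma\le3/2$.*

*Proof.* For $\gamma$ in this range, output a uniformly random solution from Theorem 4.7 with probability $2(\gamma-1)$. Otherwise output the solution from Theorem 2.2. For $3/2<\gamma\le2$, Proposition 3.3(ii) gives $\alpha>3-\gamma$. All other values of $\gamma$ make one of the two factors smaller than $1$. ∎

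### 4.4. Polynomial-time cases

The proof of Lemma 4.3 starts from a solution with the fewest bins. When large classes have no setup weight, a matching computation can replace it.

**Proposition 4.10.** *Suppose that every large class has zero setup weight. Let $\mathcal A$ be a polynomial-time BPP algorithm that uses $\bar\beta_c$ bins on $I_c$, with $\bar\beta_c=1$ for small classes. Then one can compute in polynomial time, without the costs, four solutions with*
$$\sum_j|\mathcal S^j|\le6B^\star\qquad\text{and}\qquad\sum_jq_c(\mathcal S^j)\le6\bar\beta_c\quad\text{for all }c\in\mathcal C.$$

*Proof.* Each pattern $P$ that $\mathcal A$ produces for a class $c$ can be made into a block in two ways. It is *whole* if it is a single atom of mass $\ell(P)$, with $\sigma=0$. It is *divisible* if its atoms are its items, masses equal item weights, and $\sigma=s_c$.

Call a choice of blocks *$B$-admissible* if the nominal weights sum to at most $B$ and the heavy cores can be distributed among $B$ stations as in Lemma 4.2.

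A $B^\star$-admissible choice exists. Take a solution $\mathcal R$ with $B^\star$ bins. Make a pattern divisible if its class has zero setup weight or is split by $\mathcal R$, and whole otherwise. The nominal weights sum to at most the total load of $\mathcal R$. Each core lies in one bin of $\mathcal R$. A class with positive setup weight has at most one core, so the loads of the cores in any bin sum to at most $1$.

We can test for a $B$-admissible choice as follows. Each of the $L$ patterns either has no heavy core, or has a station to itself, or shares a station with one other pattern. Enumerate the numbers $u_0$ and $u_1$ of patterns of the first two kinds, subject to $u_1+(L-u_0-u_1)/2\le B$. Form a graph on the patterns and on $u_0+u_1$ dummy vertices that represent these two roles.

An edge joins two patterns, or a pattern and a dummy vertex. Its weight is the least total nominal weight among the at most four choices compatible with that role. The edge is absent if no choice is compatible. A minimum-weight perfect matching (Edmonds, 1965) gives the least total nominal weight for these $u_0,u_1$.

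Find the smallest $B$ with an admissible choice. Then $B\le B^\star\le n$, and Lemma 4.2 gives a layout of size $B$. Apply Proposition 4.6. ∎

If all classes are small, this is a polynomial-time cost-oblivious algorithm with ratio $3/2$, for arbitrary setup weights. The ratio is optimal there, because the instances $J_k$ have only small classes.

If all setup weights are zero, one may take for $\mathcal A$ the scheme of Fernandez de la Vega and Lueker (1981), which uses at most $(1+\varepsilon)\beta_c+O_\varepsilon(1)$ bins, and put each small class in one bin. In the model of Twigg and Xavier (2015), this gives the pair of factors $(3/2,\ 3/2+\varepsilon)$ in expectation, for every $\varepsilon>0$.

## 5. Conclusions

Ignoring the costs in the BPPS loses a factor of exactly $2$ for deterministic algorithms and exactly $3/2$ for randomized ones. Four packings attain the latter bound for all costs at once, and no subexponential list of packings improves on it.

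Three questions remain open. The first is whether the guarantee of Theorem 4.7 can be achieved in polynomial time on all instances; Proposition 4.10 does not cover large classes with positive setup weights, and for large classes it compares with $\bar\beta_c$ instead of $\beta_c$. The second is the best ratio with one fair random bit, which lies between $19/12$ and $2$. The third is the least achievable $\alpha$ for $\gamma>3/2$, where Corollary 4.9 shows that the trade-off leaves the line $\alpha+\gamma=3$.

## Appendix A. Notation summary

| Symbol | Meaning |
|---|---|
| $w(S)$, $\ell(S)$ | item weight and load of $S$ |
| $q_c(\mathcal S)$ | number of bins of $\mathcal S$ in which class $c$ is active |
| $B^\star$, $\beta_c$ | minimum number of bins for all items, and for class $c$ alone |
| $\mu$, $\sigma$ | mass of atoms, overhead of a block |
| $V(P)$, $v(P)$ | nominal weight of a block, and its weight in a layout |
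| $N$, $n_1$, $n_2$ | numbers of non-tiny blocks, single blocks and couples |
| $e$, $\kappa$ | excess and number of selected tokens of a couple |
| $Z$ | total number of selected tokens |
| $\Delta$ | balance of a station |
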